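# The Price of Unbiased Shrinkage: An Order-Sharp Coherence Threshold for Iterative Proximal Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis pursuit recovers every $s$-sparse vector in every dictionary of coherence $\mu$ when $s\mu<1/2$. We ask whether iterative proximal projection (IPP) and the smoothed $\ell_0$ method (SL0), with accurately solved inner loops, inherit this guarantee. They do not. For a class of shrinkages ranging from soft to hard thresholding, we determine the correct condition up to absolute constants. Recovery holds for all dictionaries with $n$ atoms if and only if the mean bias of the shrinkage over $[0,1+ns\mu^2]$ is at least of order $s\mu$. For SCAD with transition parameter $a$, this adds the requirement $a\gtrsim ns^2\mu^3$. SL0 can miss a 1-sparse vector at coherence of order $n^{-1/3}$, and this exponent is exact. A guarantee independent of $n$ exists precisely when the bias does not vanish at infinity.**

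***Index Terms*—Sparse signal recovery, mutual coherence, SCAD, SL0, graduated non-convexity**

## I. Introduction

Let $A\in\mathbb R^{m\times n}$ be a dictionary with unit-norm columns and coherence at most $\mu\in(0,1]$, meaning that distinct columns have inner product at most $\mu$ in magnitude. A basic fact of sparse recovery is that every $s$-sparse $x^*$ can be found from $y=Ax^*$ when $s\mu<1/2$. This holds for basis pursuit [1], [2] and for orthogonal matching pursuit [3], whatever the number $n$ of atoms.

Non-convex methods often do better in experiments. The IPP algorithm of Ghayem *et al.* [4], like its predecessors SL0 [5] and iterative sparsification-projection [6], alternates a shrinkage with a projection onto the feasible set while lowering the threshold. Two observations in [4] motivate this paper. First, the SL0 shrinkage interpolates between soft and hard thresholding, much as SCAD does. Second, SCAD worked best with transition parameter $a=25$ or $30$, far above the value $3.7$ customary in statistics [7]. The theory in [4] concerns critical points and does not distinguish between these shapes.

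We therefore ask which feature of the shrinkage decides what IPP is guaranteed to recover. In particular, how large must $a$ be for the coherence guarantee to survive?

Let $T$ be the shrinkage at unit threshold, and let $\beta(R)$ be the average of its bias $t-T(t)$ over $[0,R]$. We prove that
$$\beta(1+ns\mu^2)\gtrsim s\mu \tag{1}$$
is necessary and sufficient for recovery over all dictionaries, up to absolute constants. Since $R\beta(R)$ is the area between the graph of $T$ and the diagonal, this area is the only feature of the shape that matters. For soft thresholding, (1) is the classical condition up to a constant. For SCAD, sparsity of order $1/\mu$ is reached only when $a\gtrsim n\mu$.

Section II states the results and compares them with earlier work. Section III constructs the dictionaries on which recovery fails. The main proofs are in the appendices.

Superscripts count iterations and subscripts index entries. The support of $x^*$ is $S$, scalar functions act entrywise, and $P=A^\dagger A$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

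## II. The Recovery Threshold

### A. Background on shrinkage and projection

**Definition 1.** A *shrinkage* is an odd non-decreasing map $T:\mathbb R\to\mathbb R$ whose bias $\psi(t)=t-T(t)$ satisfies the following, for some $b\in[1,2]$:

- $0\le\psi(t)\le\min(t,1)$ for $t\ge0$;
- $\psi(t)\ge\frac34\min(t,1)$ on $[0,b]$;
- $\psi$ is non-increasing on $[b,\infty)$.

Soft, hard, SCAD and SL0 thresholding all qualify (Subsection II-D). Put
$$\phi(t)=\int_0^t\psi,\qquad \Phi(u)=\sum_i\phi(u_i),\qquad \beta(R)=\frac{\phi(R)}{R}.$$

Let $\mathcal P$ be the projection onto $\{x:\|y-Ax\|_2\le\epsilon\}$. At threshold $\lambda$, the iteration of [4, Eq. (14) and Algorithm 2] is
$$\tilde x^k=x^k+w(x^k-x^{k-1}),\qquad x^{k+1}=\mathcal P\big(\lambda T(\tilde x^k/\lambda)\big).\tag{2}$$
We assume throughout that either $w=0$, or $w>0$ and $T$ is $L$-Lipschitz with $Lw^2<1$. In both cases $w<1$.

**Definition 2.** A *run* starts from $x^{-1}=x^0=\mathcal P(0)$, which equals $A^\dagger y$ when $\epsilon=0$. It uses positive thresholds $\lambda_j\to0$ and positive tolerances $\tau_j$ with
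$$\lambda_0\ge\tfrac54\|x^0\|_\infty,\qquad \tfrac12\lambda_j\le\lambda_{j+1}<\lambda_j,\qquad \sum_j\tau_j\le\frac1{100\sqrt n}.$$
Stage $j$ applies (2) at least once with $\lambda=\lambda_j$, and ends at some index $k$ for which
$$\|x^k-x^{k-1}\|_2\le\tau_j\lambda_j,\qquad \|x^k-\tilde x^{k-1}\|_2\le\tau_j\lambda_j.\tag{3}$$

For $w=0$, (3) is the stopping test of [4]. For $w>0$, its second part prevents stopping at a turning point of the momentum.

Within a stage we use the rescaled variables
$$u=x/\lambda,\qquad v=x^*/\lambda,\qquad h=u-v,\qquad d^k=u^k-u^{k-1}.$$
The following descent inequality is known [8].

**Lemma 1.** *Within a stage, $\Phi(u^k)+\frac12\|d^k\|_2^2$ is non-increasing, and (3) is eventually satisfied.*

*Proof:* The function $\Theta=\frac12\|\cdot\|_2^2-\Phi$ is convex with subgradient $T$. Hence
$$M(u)=\tfrac12\|u\|_2^2-\Theta(\tilde u^k)-\langle T(\tilde u^k),u-\tilde u^k\rangle$$
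majorizes $\Phi$. It is 1-strongly convex, and $u^{k+1}$ minimizes it over the feasible set. Thus
$$\Phi(u^{k+1})+\tfrac12\|d^{k+1}\|_2^2\le M(u^k)\le\Phi(u^k)+\tfrac12Lw^2\|d^k\|_2^2,$$
where the last term is absent if $w=0$. Since $\Phi\ge0$, the steps tend to zero. ∎

Let $\hat\psi$ equal $1$ on $[0,b]$ and $\psi$ on $(b,\infty)$. This is a non-increasing majorant of $\psi$ on $[0,\infty)$, so $\hat\phi(t)=\int_0^t\hat\psi$ is concave and $\hat\phi\ge\phi$ there.

**Lemma 2.** *Every shrinkage satisfies:*

*(a) $|\phi(t)-\phi(t')|\le\hat\phi(|t-t'|)\le|t-t'|$, and $\phi(t)\le t^2/2$.*

*(b) $\phi(t)\ge\frac38t^2$ for $|t|\le1$, and $\phi(t)\ge\frac38\hat\phi(|t|)$ for $|t|\ge1$.*

*(c) $\psi(\rho t)\le3\psi(t)$ for $t\ge0$ and $1\le\rho\le2$.*

*(d) $t\psi(t)\ge\frac34\psi(U)\min(t^2,|t|)$ for $U\ge2$ and $|t|\le U$.*

*Proof:* For (a), integrate $\psi\le\hat\psi$ and $\psi(t)\le t$, using that $\hat\psi$ is non-increasing. For (b), integrate the lower bound on $[0,b]$ and use $\psi=\hat\psi$ beyond $b$. Parts (c) and (d) follow from the two-sided bound when $|t|\le b$, and from monotonicity when $|t|>b$. ∎

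Finally, the inner product of $Ah$ with each column of $A$ gives
$$\|h\|_\infty\le\|Ah\|_2+\mu\|h\|_1.\tag{4}$$
When $s\mu\le1/2$, it follows that
$$\|h\|_\infty\le2\|Ah\|_2+2\mu\|h_{S^c}\|_1.\tag{5}$$

### B. Main results

Put $R=1+ns\mu^2$. The constants $c_0,C_0,C_1,C_2$ below are positive and absolute. In particular, they do not depend on the shrinkage, the weight $w$ or the schedule.

**Theorem 1.** *Suppose that $\beta(R)\ge C_0s\mu$. Let $A$ have $n$ unit-norm columns and coherence at most $\mu$, and let $x^*$ be $s$-sparse with $\|y-Ax^*\|_2\le\epsilon$. In every run, all iterates of each stage with $R\lambda_j\ge\epsilon$ satisfy*
$$\|x^k-x^*\|_\infty\le C_1R\lambda_j .$$

*Proof:* See Appendix A.

Thus $x^k\to x^*$ when $\epsilon=0$. When $0<\epsilon\le R\lambda_0$, stopping at the last such stage gives error at most $2C_1\epsilon$.

**Theorem 2.** *Suppose that $s\mu\le1$ and $\beta(R)\le c_0s\mu$. There exist*

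- *a dictionary $A$ with $n$ unit-norm columns, coherence at most $\mu$, and $m\le C_2\mu^{-2}\log n$ rows,*
- *an $s$-sparse vector $x^*$, and*
- *a vector $x^\circ$ with at least $1/\mu$ non-zero entries, all outside $S$,*

*such that every run with $y=Ax^*$ and $\epsilon=0$ converges to $x^\circ$. These objects depend only on $(n,s,\mu)$.*

*Proof:* See Section III and Appendix B.

**Corollary 1.** *Let $\psi_\infty=\lim_{t\to\infty}\psi(t)$ and $\epsilon=0$. If $\psi_\infty>0$, recovery holds for all $n$ whenever $s\mu\le3\psi_\infty/(8C_0)$. If $\psi_\infty=0$, then for every $\mu>0$ there is a dictionary of coherence at most $\mu$ and a 1-sparse vector that every run misses.*

*Proof:* Lemma 2(b) gives $\beta(R)\ge\frac38\psi_\infty$, and $\beta(R)\to\psi_\infty$ as $n\to\infty$. Apply the two theorems. ∎

**Remark 1.** The restricted isometry constants satisfy $\delta_k\le(k-1)\mu$. So when $\psi_\infty=0$, no condition $\delta_k\le\delta$ with fixed $k$ and $\delta>0$ guarantees recovery, even of 1-sparse vectors. Unbiasedness for large inputs, a design goal of SCAD [7], is what rules out such a guarantee.

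The failure belongs to the continuation, because the global minimizers of the cost still converge to $x^*$. The next statement is a version, for our smoothed costs, of a principle of Gribonval and Nielsen [9].

**Proposition 1.** *Let $s\mu\le1/11$, $Ax=Ax^*$ and $\Phi(x/\lambda)\le\Phi(x^*/\lambda)$. Then $\|x-x^*\|_\infty\le4n\mu\lambda$.*

*Proof:* Assume $H=\|h\|_\infty>0$. Lemma 2 and the concavity of $\hat\phi$ give
$$\frac38\,\frac{\hat\phi(H)}H\big(\|h_{S^c}\|_1-n\big)\le\Phi(h_{S^c})\le s\hat\phi(H).$$
By (5), $\frac1{2\mu}-\frac nH\le\frac83s\le\frac1{4\mu}$. Hence $H\le4n\mu$. ∎

### C. Relation to prior art

*1) Analysis of SL0:* The closest result we know is that of Mohimani *et al.* [10]. Let $\gamma$ be the maximum of $\|h_I\|_2^2/\|h_{I^c}\|_2^2$ over null vectors $h$ and sets with $|I|\le n_0$. They prove recovery for $s<n_0/(2+2\gamma)$, using a spline whose width is tuned to $\gamma$. Their bound $1+\gamma\le\|A\|_2^2/(1-\delta_{n_0})$, combined with Gershgorin's theorem, yields recovery for $s\mu\lesssim(n\mu)^{-1}$ when $n\mu\ge1$.

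Theorem 1 improves this to at least $s\mu\lesssim(n\mu)^{-1/2}$ for every shrinkage, without tuning. Theorem 2 shows that this order is optimal for SL0. Like [10], we confine the iterates by a sublevel set, but we need no convexity on that set.

*2) Weakly convex penalties:* Chen and Gu [11] prove recovery by a projected generalized gradient method under a null space property. Their penalty is fixed, and its non-convexity must be small compared with $1/\|x^0-x^*\|_2$. In IPP the penalty is rescaled as $\lambda\to0$, and condition (1) does not involve the signal amplitudes.

*3) Other continuation methods:* Jiao, Jin and Lu [12] show that iterative soft and hard thresholding with continuation succeed for $s\mu<1/2$. They take a unit gradient step with $A^T$ in place of the projection. Theorem 2 shows that this difference is essential for hard thresholding. Sakata and Obuchi [13] study SCAD continuation on random matrices by statistical-physics methods, whereas our results concern the worst case.

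### D. Consequences for particular shrinkages

The table lists the order of the largest guaranteed value of $s\mu$, for $n\mu\ge2$. Each entry solves $\beta(1+ns\mu^2)\asymp s\mu$. Constants in this relation affect $s$ only by constants, since $\beta(R)\asymp\hat\phi(R)/R$ and the latter is non-increasing.

| Shrinkage | $\psi(t)$, $t\ge0$ | Order of $\phi(R)$ | Order of largest $s\mu$ |
|---|---|---|---|
| Soft | $\min(t,1)$ | $R$ | $1$ |
| SCAD, $a>2$ | $\min\big(t,1,\frac{(a-t)_+}{a-2}\big)$ | $\min(R,a)$ | $\min\big(1,\sqrt{a/(n\mu)}\big)$ |
| $q$-shrinkage [14], $0<q<1$ | $\min(t,t^{q-1})$ | $R^q$ | $(n\mu)^{-(1-q)/(2-q)}$ |
| SL0 | $t\exp(-t^2/(2e))$ | $1$ | $(n\mu)^{-1/2}$ |
| Hard | $t\,\mathbf 1_{\{t\le1\}}$ | $1$ | $(n\mu)^{-1/2}$ |

In the third row the constants depend on $q$. For SL0 we use the normalization $\sigma=\lambda\sqrt{2e}$ found in [4], with $b=\sqrt e$. In the other rows $b=1$. Setting $s=1$ shows that SL0 and hard thresholding are guaranteed to find a single atom only when $\mu\lesssim n^{-1/3}$.

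For SCAD, $L=(a-1)/(a-2)$, so the choices $w=0.95$ and $a\in\{25,30\}$ of [4] are covered. The table shows that $a\gtrsim n\mu$ is necessary for reaching $s\asymp1/\mu$. This order also suffices up to the classical constant $1/2$.

**Proposition 2.** *Let $\epsilon=0$ and $\kappa=1-2s\mu>0$. Use SCAD with $a\ge64n\mu/\kappa^3$. Then every run with all $\tau_j\le\kappa/4$ satisfies $\|x^k-x^*\|_1\le22n\lambda_j/\kappa^2$ throughout stage $j$.*

*Proof:* See Appendix C.

## III. A Dictionary on Which Recovery Fails

The construction models a chain of $K$ beads joined by springs and pulled by one strong anchor. The anchor represents the true support. Under soft thresholding, each displaced bead keeps pulling with unit force, so together the beads dislodge the anchor. If the bias decays, the beads give way one at a time and the anchor never leaves zero. This picture is borrowed from the weak string of [15] and from cohesive fracture [16]. No result from either is used.

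### A. Parameters

Set $W=1200$, $c_0=1/(288W^6)$ and $K=\lceil W^2/(s\mu)\rceil$. Then $W^2\le K\le2W^2/(s\mu)$.

The hypothesis of Theorem 2 and Lemma 2(b) give $1\le\hat\phi(R)\le\frac83c_0s\mu R$. Hence $R\ge2$, so $R\le2ns\mu^2$ and $\hat\phi(R)\le6c_0ns^2\mu^3$. Therefore
$$\frac n{3sK^3}\ge\frac{ns^2\mu^3}{24W^6}\ge2\hat\phi(R)\ge2 .$$
Let $\ell$ be the largest even integer not exceeding $n/(3sK^3)$, and put $D=K\ell$. Then $\ell\ge\hat\phi(R)$ and $D\le R$, so
$$\hat\phi(D)\le\ell.\tag{6}$$

Put $N_0=K^2D$ and $N_1=\dots=N_{K-1}=KD$, so that $\sum_jN_j\le2K^2D$. Partition the coordinates into:

- an *anchor* group $S$ of size $s$;
- $K$ *bead* groups of size $s$, numbered $1,\dots,K$;
- $K$ *spring* groups of sizes $sN_0,\dots,sN_{K-1}$;
- the remaining *padding* coordinates.

The first three kinds use at most $3sK^2D\le n$ coordinates.

### B. The columns

Choose unit vectors $g_1,\dots,g_K\in\mathbb R^K$ with common inner product
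$$\frac{W^2-K}{K(K-1)}\in[-1/K,0].$$
They exist and are independent, because their Gram matrix is positive definite with smallest eigenvalue $W^2/K$.

Put $G_j=\sum_{i>j}g_i$ for $0\le j<K$, and $g_0=G_0/W$. Then $\|g_0\|_2=1$, and for $i\ge1$,
$$\langle g_0,g_i\rangle=W/K,\quad |\langle G_j,g_i\rangle|\le1,\quad|\langle G_j,g_0\rangle|\le W,\quad|\langle G_j,G_l\rangle|\le K.\tag{7}$$

Assign the vector $\omega=g_0$ to the anchor, $\omega=g_j$ to bead group $j$, $\omega=G_j/K$ to spring group $j$, and $\omega=0$ to the padding. Column $i$ of $A$ is $(\omega/\sqrt s,\,f_i)$, with $f_i$ defined as follows.

Each anchor or bead group has its own orthogonal copy of $\mathbb R^s$, in which its $f_i$ are $e_l-\mathbf 1/s$ for $l=1,\dots,s$. The columns within such a group are then orthonormal.

For the other coordinates, $f_i=(1-\|\omega\|_2^2/s)^{1/2}\zeta_i$. Here the $\zeta_i$ are unit vectors in a further orthogonal space of dimension $m'=\lceil64\mu^{-2}\ln n\rceil$. They have coherence at most $\mu/2$ and sum to zero over each spring group.

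To obtain the $\zeta_i$, draw $m'$ independent rows with entries $\pm1/\sqrt{m'}$. In each row use a uniformly random balanced sign pattern on each spring group, independently across groups, and independent signs on the padding. Each inner product has mean $0$ or $-1/(sN_j-1)$, which is at most $\mu/4$ in magnitude. By Hoeffding's inequality, it deviates from its mean by more than $\mu/4$ with probability at most $2e^{-m'\mu^2/32}\le2/n^2$. A union bound over pairs proves existence.

All columns have unit norm. By (7), the coherence is at most $W/(Ks)+\mu/2\le\mu$. The number of rows is $K+(K+1)s+m'\le C_2\mu^{-2}\log n$. Restricting to the column span makes $A$ of full row rank.

### C. An invariant subspace

Let $\mathcal V$ consist of the vectors that vanish on the padding and are constant on every other group. Write $p$, $\xi_j$ and $z_j$ for the values on the anchor, bead and spring groups. For $x\in\mathcal V$,
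$$Ax=\sqrt s\,\Big(pg_0+\sum_{j=1}^K\xi_jg_j+\sum_{j=0}^{K-1}\frac{N_jz_j}K\,G_j,\ 0\Big).\tag{8}$$
Consequently $A^TA$ preserves $\mathcal V$. So does $P$, which is a polynomial in $A^TA$, and so does $T$.

Let $x^*$ have $p=W$ and all other values zero. Let $x^\circ$ have all $\xi_j=1$ and all other values zero. Then $Ax^*=Ax^\circ$, and every run with $y=Ax^*$ and $\epsilon=0$ stays in $\mathcal V$. Appendix B shows that it converges to $x^\circ$.

## IV. Conclusions and Future Works

Up to constants, the coherence guarantee of IPP is determined by the area between its shrinkage and the identity. Every asymptotically unbiased shrinkage loses the dimension-free guarantee of basis pursuit, although its global minimizers keep one. SCAD regains the guarantee when $a$ grows like $n\mu$.

The constants in Theorems 1 and 2 are far from optimized, and they do not predict the best $a$ at practical sizes. Theorem 2 makes no claim about tight frames or random matrices. We also leave open weights with $Lw^2\ge1$, extrapolated hard thresholding, and inner loops stopped before (3) holds.

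## Appendix A
## Proof of Theorem 1

Take $C_0=10^9$, $C_1=10^5$ and $U=C_1R$. Since $\beta\le1$, we have $s\mu\le10^{-9}$. We consider only stages with $\eta=\epsilon/\lambda\le R$. By (4) and (5), the iterates satisfy
$$\|h^k\|_\infty\le4\eta+2\mu\|u^k_{S^c}\|_1,\qquad\|d^k\|_\infty\le2\eta+\mu\sqrt n\,\|d^k\|_2.\tag{9}$$
Define the energy $E^k=\Phi(u^k)-\Phi(v)+\frac12\|d^k\|_2^2$. We first show that bounded energy confines the iterates. We then bound the energy added by all changes of threshold.

**Lemma 3.** *Within a stage, if $\|h^k\|_\infty\le U$ and $E^k\le60sU$, then $\|h^{k+1}\|_\infty\le U/2$.*

*Proof:* Put $\Delta=\|d^{k+1}\|_\infty$. Lemmas 1 and 2(a) give
$$\Phi(u^{k+1}_{S^c})+\tfrac12\|d^{k+1}\|_2^2\le60sU+s\|h^{k+1}\|_\infty\le s(61U+\Delta).$$
By (9), $\Delta\le2R+\sqrt{2R(61U+\Delta)}$, which forces $\Delta\le U$. Hence $\|h^{k+1}\|_\infty\le2U$ and $\Phi(u^{k+1}_{S^c})\le62sU$.

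For $1\le|t|\le2U$, Lemma 2(b) and concavity give $\phi(t)\ge\frac38|t|\phi(R)/(2U)$. Applying Cauchy–Schwarz to the entries smaller than $1$, we get
$$\|u_{S^c}^{k+1}\|_1\le\sqrt{\tfrac83\cdot62\,nsU}+\frac{16C_1}{3\beta(R)}\,62sU .$$
Now (9) yields
$$\|h^{k+1}\|_\infty\le4R+2\sqrt{166RU}+662\,(C_1/C_0)\,U\le U/2.\qquad∎$$

Let $\mathcal E_j$ be the energy at the start of stage $j$. We prove by induction that every stage starts with $\|h\|_\infty\le U$ and $\mathcal E_j\le60sU$. By Lemmas 1 and 3, this proves the theorem.

*The first stage.* Put $H=\|h^0\|_\infty$. Since $u^0$ is the feasible point of least norm and $\|u^0\|_\infty\le1$,
$$\|u^0\|_2^2\le\langle u^0,v\rangle\le\|v\|_1\le s(H+1).$$
By (9), $H\le4R+2\sqrt{R(H+1)}$. So $H\le13R$ and $\mathcal E_0\le7sR$.

*The end of a stage.* Suppose the claim holds through stage $j$, which ends at index $k$. Write $u=u^k$, $\tilde u=\tilde u^{k-1}$, $\tilde h=\tilde u-v$, $\tau=\tau_j$ and $\rho=\rho_j=\lambda_j/\lambda_{j+1}\in(1,2]$.

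Lemma 3 gives $\|h\|_\infty\le U/2$. Thus $\|\tilde h\|_\infty\le U$, and the next stage starts with error $\|\rho h\|_\infty\le U$. It remains to bound $\mathcal E_{j+1}$.

Since $v$ is feasible, the projection inequality gives $\langle u-\tilde u+\psi(\tilde u),h\rangle\le0$. Together with (3) and (9), this gives
$$\langle\psi(\tilde u),\tilde h\rangle\le\sqrt n\,U\tau,\qquad\|\tilde h\|_\infty\le4\eta+3\sqrt n\,\tau+2\mu\|\tilde u_{S^c}\|_1.$$
Let $B=\{i:|v_i|>3U\}\subseteq S$ and $\theta=\psi(U)$, and put
$$I_j=\sum_{i\notin B}|v_i|+4s\eta+4s\sqrt n\,U\tau,\qquad Y=2\theta s\mu\|\tilde u_{S^c}\|_1.$$
On $B$ we have $|\psi(\tilde u_i)|\le\theta$. Substituting $\tilde u=v+\tilde h$ therefore gives
$$Q:=\sum_{i\notin B}\psi(\tilde u_i)\tilde u_i\le I_j+Y,\qquad\theta s\|\tilde h\|_\infty\le I_j+Y.\tag{10}$$
Set $F(t)=\Phi(t\tilde u)-\Phi(tv)$. By (3) and Lemmas 1 and 2(a),
$$F(1)\le\mathcal E_j+\sqrt n\,\tau,\qquad\mathcal E_{j+1}\le F(\rho)+4\sqrt n\,\tau.\tag{11}$$

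*Case 1: $Y\le I_j$.* Let $1\le t\le\rho$. By Lemma 2(c), the indices outside $B$ contribute at most $3Q$ to $F'(t)$. An index in $B$, say with $v_i>0$, contributes
$$\psi(t\tilde u_i)\tilde h_i+[\psi(t\tilde u_i)-\psi(tv_i)]v_i\le\theta|\tilde h_i|+[\psi(tv_i-2U)-\psi(tv_i)]v_i .$$
Integrating and using (10), we obtain $F(\rho)\le F(1)+8(\rho-1)I_j+J_j$, where
$$J_j=\sum_{i\in B}\int_{|v_i|}^{\rho|v_i|}[\psi(r-2U)-\psi(r)]\,dr\ \ge0.$$

*Case 2: $Y>I_j$.* Here $\theta>0$. Put $X=\sum_{i\notin S}\min(\tilde u_i^2,|\tilde u_i|)$, so that $\|\tilde u_{S^c}\|_1\le X+\sqrt{nX}$. Lemma 2(d) and (10) give
$$\tfrac34\theta X\le Q\le2Y\le4\theta s\mu\,(X+\sqrt{nX}).$$
Since $s\mu\le1/48$, it follows that $X\le36ns^2\mu^2\le36sR$. By Lemma 2(a), $F(\rho)\le4X+2sU\le3sU$.

*Summation.* In both cases, (11) gives
$$\mathcal E_{j+1}\le\max(\mathcal E_j,3sU)+8(\rho_j-1)I_j+J_j+5\sqrt n\,\tau_j.$$
The quantities $(\rho_j-1)|v_i|$ and $(\rho_j-1)\eta$ are the increments of $|v_i|$ and $\eta$ between stages, so their sums telescope. An index contributes to $I_j$ only while $|v_i|\le3U$, hence at most $6U$ in total. Over the stages completed so far,
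$$\sum_j(\rho_j-1)I_j\le6sU+4sR+sU/25 .$$
For each $i$, the intervals in the integrals $J_j$ do not overlap and lie in $[3U,\infty)$. Hence $\sum_jJ_j\le s\int_U^{3U}\psi\le2sU$. Altogether $\mathcal E_{j+1}\le55sU$, which closes the induction. ∎

## Appendix B
## Proof of Theorem 2

On $\mathcal V$, divide the inner product and $\Phi$ by $s$. Thus
$$\|u\|^2=p^2+\sum_j\xi_j^2+Z(u),\qquad Z(u)=\sum_jN_jz_j^2 .$$
Lemma 1 and the bounds (3) remain valid in this normalization. The letters $p,\xi_j,z_j$ now denote rescaled values, and $\tau\le1/(100\sqrt n)$ is the current tolerance.

Since $\epsilon=0$, the extrapolated points are feasible, and
$$u^{k+1}=T(\tilde u^k)+P\psi(\tilde u^k)=\tilde u^k-(I-P)\psi(\tilde u^k).\tag{12}$$
Comparing coefficients of $g_i$ in (8) shows that feasibility means
$$\xi_i=\frac1\lambda-\frac pW-\sum_{j<i}\frac{N_jz_j}K,\qquad1\le i\le K.\tag{13}$$
In particular, $\xi_j-\xi_{j+1}=\ell Kz_j$ for $1\le j<K$.

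By Cauchy–Schwarz, $|\xi_i-1/\lambda|\le|p|+\sqrt{2DZ}$. By (6) and concavity, $K\hat\phi(t)\le D+t$. Lemma 2(a) therefore gives
$$\Big|\sum_{i}\phi(\xi_i)-K\phi(1/\lambda)\Big|\le D+|p|+\sqrt{2DZ}.\tag{14}$$

We use two kinds of null vectors, both read off from (8), with unlisted values equal to zero.

- The vector $\nu_j$ has $\xi_i=1$ for $i>j$ and $z_j=-K/N_j$. It satisfies $\|\nu_j\|^2\le K+1\le n$.
- The vector with $p=1$ and $z_0=-K/(WN_0)$ is also null. Subtracting it from the anchor indicator $\mathbf 1_S$ shows that
$$\|P\mathbf 1_S\|\le\frac K{W\sqrt{N_0}}=\frac1{W\sqrt D}.\tag{15}$$

The key point is that near a critical point the chain carries only a bounded force, however large $K$ is.

**Lemma 4.** *If $u\in\mathcal V$ is feasible, all $|z_j|\le1$, and $\|(I-P)\psi(u)\|\le\tau$, then $Z(u)\le98D$.*

*Proof:* Put $t_j=\sum_{i>j}\psi(\xi_i)$, with $t_K=0$. Testing against $\nu_j$ gives $|t_j-K\psi(z_j)|\le1$.

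Suppose $t_j\ge2$, and let $j'>j$ be the first index with $t_{j'}<2$. For $j<i<j'$ we have $K\psi(z_i)\ge1$, so $Kz_i\ge1$ and $\xi_i-\xi_{i+1}\ge\ell$. Among $\xi_{j+1},\dots,\xi_{j'}$, the $r$th smallest positive value is thus at least $(r-1)\ell$. By (6),
$$t_j\le2+\sum_{r=0}^{K-1}\hat\psi(r\ell)\le3+\frac{\hat\phi(D)}\ell\le4 .$$
The same argument with signs reversed gives $t_j\ge-4$. Hence $K|\psi(z_j)|\le5$, and $|z_j|\le1$ then implies $|z_j|\le7/K$. Finally, $\sum_jN_j\le2K^2D$ gives the claim. ∎

**Lemma 5.** *Suppose a stage starts with $|p|\le1$, $Z\le400D$ and $\|d\|\le1$. Suppose that at a step of this stage $Z(u^k),Z(u^{k-1})\le1000D$ and $|\tilde p^k|\le1$. Then*
$$|p^{k+1}-T(\tilde p^k)|\le\tfrac1{12},\qquad|p^{k+1}|\le\tfrac13,\qquad Z(u^{k+1})\le1000D,$$
*and all spring values of $\tilde u^k$ and $u^{k+1}$ lie in $[-1,1]$.*

*Proof:* Since $\sqrt Z$ is a seminorm, $Z(\tilde u^k)\le9000D$. So $\|\psi(\tilde u^k)\|^2\le1+K+9000D\le10^4D$. By (12) and (15),
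$$|p^{k+1}-T(\tilde p^k)|=|\langle P\mathbf 1_S,\psi(\tilde u^k)\rangle|\le100/W=\tfrac1{12}.$$
As $|T(t)|\le|t|/4$ on $[-1,1]$, we get $|p^{k+1}|\le1/3$.

Equation (12) also gives $Z(u^{k+1})\le4\cdot10^4D$. Since $N_j\ge KD\ge W^2D$, all spring values of $\tilde u^k$ and $u^{k+1}$ lie in $[-1,1]$.

Consider the non-increasing quantity $\Phi(u)+\frac12\|d\|^2-K\phi(1/\lambda)$. By (14) and Lemma 2(a), it is at most $232D$ at the start of the stage. By (14) and Lemma 2(b), its value at $u^{k+1}$ is at least
$$\tfrac38Z-D-1-\sqrt{2DZ}\ge\tfrac14Z-6D,\qquad Z=Z(u^{k+1}).$$
Hence $Z(u^{k+1})\le952D$. ∎

We now show that Lemma 5 applies at every step of the run.

*The first stage.* The point $u^0=Pv$ has $\|u^0\|_\infty\le4/5$. For $j\ge1$, the identity $\ell Kz_j=\xi_j-\xi_{j+1}$ gives $K|z_j|\le1$. Orthogonality to $\nu_0-\nu_1$ gives $Kz_0=\xi_1+Kz_1$, so $K|z_0|\le2$. Thus $Z(u^0)\le8D$, and Lemma 5 applies to the first step.

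If the stage continues, then
$$\tilde p^1=(1+w)T(p^0)-wp^0+(1+w)\big(p^1-T(p^0)\big).$$
The first two terms have opposite signs or vanish, so $|\tilde p^1|\le\frac45+\frac16<1$. From then on the two latest anchor values are at most $1/3$ in magnitude, so $|\tilde p^k|\le1$. By induction, Lemma 5 applies throughout the stage.

*Later stages.* Suppose Lemma 5 applies throughout a stage that ends at index $k$. By (3) and (12), Lemma 4 applies to $\tilde u^{k-1}$. Both $u^k$ and $u^{k-1}$ are within $2\tau$ of that point, so both have $Z\le100D$. Moreover,
$$|p^k|\le\tfrac14(|p^k|+\tau)+\tfrac1{12},$$
which with (3) gives $|p^k|,|p^{k-1}|\le1/6$.

The change of threshold multiplies all rescaled values by at most $2$. The next stage therefore starts with $\|d\|\le1$, and with $Z\le400D$ and $|p|\le1/3$ for both latest iterates. Lemma 5 then applies throughout that stage as well.

*Conclusion.* Every iterate has $|p|\le1$, all $|z_j|\le1$ and $Z\le1000D$. By (13), $|\xi_i-1/\lambda|\le46D$. Hence $\|x^k-x^\circ\|_\infty\le46D\lambda$ at the current threshold $\lambda$, and $x^k\to x^\circ$. The support of $x^\circ$ is disjoint from $S$ and has $sK\ge1/\mu$ elements. ∎

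## Appendix C
## Proof of Proposition 2

Let $h$ be a null vector with $\|h\|_1\le32n/\kappa^2$. By (4), $\|h\|_\infty\le a\kappa/2$ and $\|h_S\|_1\le s\mu\|h\|_1$.

On $[0,a\kappa/2]$ the SCAD bias is at least $\min(t,1-\kappa/2)$. So both $t\psi(t)$ and $\phi(t)$ are at least $(1-\kappa/2)t-1$ there. With $u=v+h$, this gives
$$\min\big\{\langle\psi(u),h\rangle,\ \Phi(u)-\Phi(v)\big\}\ge\tfrac\kappa2\|h\|_1-n.\tag{16}$$

We claim that every stage starts with $\|h\|_1\le9n/\kappa$ and with energy $E\le10n/\kappa$, where $E$ is as in Appendix A.

For the first stage, $u^0$ is orthogonal to $h^0$ and $\|u^0\|_\infty\le1$. Hence
$$\|h^0_{S^c}\|_1-n\le\|h^0_{S^c}\|_2^2\le\|h^0_S\|_1.$$
This gives $\|h^0\|_1\le n/\kappa$, and $E^0\le\|h^0\|_1$.

Within a stage that starts as claimed, suppose $\|h^k\|_1\le22n/\kappa^2$. Lemmas 1 and 2(a) give
$$\frac{\|d^{k+1}\|_1^2}{2n}\le\frac{10n}\kappa+\|h^{k+1}\|_1\le\frac{32n}{\kappa^2}+\|d^{k+1}\|_1,$$
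so $\|d^{k+1}\|_1\le10n/\kappa$. Thus (16) applies to $h^{k+1}$, and the energy bound yields $\|h^{k+1}\|_1\le22n/\kappa^2$.

At the end of the stage, (16) also applies to the last extrapolated error $\tilde h$. By (3) and (12), $\langle\psi(\tilde u),\tilde h\rangle\le\frac\kappa4\|\tilde h\|_1$. Hence $\|\tilde h\|_1\le4n/\kappa$. Using (3) and rescaling by at most $2$, the next stage starts as claimed. ∎
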